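# Learning a Social Network by Rotating a Sweep

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chistikov, Estrada, Paterson and Turrini proved that a campaigner can exactly learn any network of $n$ agents under synchronous majority dynamics with $O(n^2)$ observations and $O(n^3)$ interventions. We give a short, self-contained proof. Seat the agents in a circle and convert them one at a time. Each agent's response tips at the median of those who decide its opinion, and every one of them is the median for some starting seat. The resulting strategy is fixed in advance and never tests an individual edge.

## KEYWORDS

Social Networks; Exact Learning; Majority Dynamics; Non-adaptive Queries; Pivotal Voters.

## 1 INTRODUCTION

When agents adopt the majority opinion of their influencers, their reactions carry information about who those influencers are. Chistikov, Estrada, Paterson and Turrini [2] asked how much it costs to extract this information. Their campaigner cannot see the edges of the network, but she can pay to change opinions and to watch the agents update. Their main result [2, Theorem 1] is that $O(n^2)$ observations and $O(n^3)$ interventions always identify the network.

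Their proof treats each agent $i$ in two stages. The first converts the other agents one by one until some *pivot* makes $i$ change its mind. The second tests each remaining candidate edge by perturbing an opinion state near that tipping point. The test rests on a lemma with separate hypotheses for even and odd numbers of influencers. The state to be perturbed depends on whether the candidate came before or after the pivot, and agents without influencers need a separate exit.

**Our contribution.** We show that the second stage can be removed. If the order of conversion is rotated cyclically, *every influencer turns up as a pivot* (Lemma 1). The campaigner therefore only has to list the pivots, which proves the theorem at full strength (Theorem 1). No edge test or reference state is needed, the same queries serve all agents, and no outside result is used. Table 1 shows the budgets, including an optional refinement.

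**Table 1: Budgets for learning an arbitrary network.**

| Strategy | Observations | Interventions | Edges are found by |
|---|---|---|---|
| [2, Theorem 1] | $O(n^2)$ | $O(n^3)$ | a pivot, then adaptive edge tests |
| Theorem 1 | $n^2$ | $n^3$ | pivots only |
| Proposition 1 | $\binom n2$ | $\lfloor n/2\rfloor\binom n2$ | pivots only |

**Related literature.** Three lines of work bear on the proof.

*Network Inference.* The closest work is [2], from which we take the model and the search for a pivot. A rotating circle of agents also appears there: the Windmill algorithm rotates a half-circle to recognise even cliques. The sequel [3] studies learning from random samples. Rosenkrantz et al. [6] give batch and adaptive algorithms, with polynomially many queries, for learning the topology of several classes of Boolean dynamical systems. We thus claim no priority for non-adaptive network learning as such.

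*Learning Threshold Functions.* Hegedüs and Indyk [4] identify a threshold function with zero-one weights from $O(n)$ membership queries. Combined with the tie-breaking device mentioned below, such an algorithm can be run agent by agent to obtain the bounds of [2], although the work then lies in the cited algorithm. Abasi, Abdi and Bshouty [1, Section 4] find the relevant variables of a halfspace with small non-negative integer weights by querying intervals together with Hamming balls around them. For zero-one weights this takes $O(n^3)$ queries. We also query intervals, but on a circle, and need no surrounding balls.

*Voting and Opinion Dynamics.* The pivot of an ordering is the notion underlying the Shapley–Shubik index [7]. Restricting attention to arcs of a circle is familiar from Katona's cycle method [5]. Breaking ties by counting an agent's own vote, so that every electorate is odd, is a standard device in majority dynamics (see, e.g., [8]). What we add is Lemma 1 and its use as a complete proof of the theorem.

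**Paper structure.** Section 2 states the model, Section 3 contains the proof and the refinement, and Section 4 discusses the reach of the argument.

## 2 PRELIMINARIES AND NOTATION

We work in the model of [2].

**Social Networks.** A social network $(N,G)$ is a directed graph $G$ without self-loops on a known set of agents $N=\{1,\dots,n\}$. The *influencers* of agent $i$ form the set $G_i^{-1}:=\{j\in N:(j,i)\in G\}$, which may be empty. A *labelling* $\ell:N\to\{b,w\}$ gives each agent an opinion, black or white.

**Definition 1 (Opinion Diffusion Step).** *A diffusion step replaces $\ell$ by the labelling $\ell^+$, where $\ell^+(i)$ is the opinion held in $\ell$ by more than half of the influencers of $i$. If neither opinion has such a majority, then $\ell^+(i)=\ell(i)$.*

**Exact Learning.** The campaigner sees the current labelling, which is initially arbitrary, but she does not see $G$. Changing one agent's opinion costs one *intervention*, and watching one diffusion step costs one *observation*. To *query* a labelling $\ell$, she changes the current labelling into $\ell$ and observes $\ell^+$. A query therefore costs one observation and at most $n$ interventions.

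**Definition 2 (Exact Learning).** *The campaigner has exactly learnt $G$ once it is the only loop-free directed graph on $N$ that is consistent with all her observations.*

## 3 BOUNDS ON THE CAMPAIGNER'S BUDGET

Seat the agents $1,\dots,n$ clockwise around a circle, and read their indices modulo $n$.

**Definition 3 (Sweeps and Pivots).** *The sweep from $s\in N$ queries the $n$ labellings whose sets of black agents are*

$$\{s\},\quad \{s,s+1\},\quad \dots,\quad \{s,s+1,\dots,s+n-1\}=N.$$

*The pivot $p_i(s)$ is the newly added agent in the first of these labellings for which $\ell^+(i)=b$.*

The pivot always exists, because an all-black network stays black.

**Lemma 1.** *For every social network $(N,G)$ and every agent $i$,*

$$G_i^{-1}=\{p_i(1),\dots,p_i(n)\}\setminus\{i\}.$$

PROOF. Let $C$ be whichever of $G_i^{-1}$ and $G_i^{-1}\cup\{i\}$ has odd size, say $2r+1$. Then $\ell^+(i)$ is always the majority opinion of $C$ in $\ell$. Indeed, an odd number of influencers cannot tie. An even number either tie, and then $i$'s own vote decides, or give a margin of at least two, which $i$'s vote cannot overturn.

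Hence $p_i(s)$ is the $(r+1)$-th member of $C$ that the sweep from $s$ makes black. In particular, every pivot lies in $C$. Conversely, given $j\in C$, step anticlockwise from $j$ to the next member of $C$, a total of $r$ times. The sweep starting there has pivot $j$. So the pivots form exactly the set $C$, and $C\setminus\{i\}=G_i^{-1}$. □

For example, let $n=6$ and $G_1^{-1}=\{2,3,5,6\}$, so that $C=\{1,2,3,5,6\}$. The sweeps from $1,2,3,4,5,6$ give agent 1 the pivots $3,5,6,1,1,2$. Discarding agent 1 itself leaves its four influencers.

The lemma translates directly into a strategy.

> **Algorithm 1**
>
> 1. Perform the sweep from every $s\in N$.
> 2. Return the edges $(p_i(s),i)$ for all $i,s\in N$ with $p_i(s)\ne i$.

**Theorem 1.** *From any initial labelling, the campaigner can exactly learn the graph $G$ of any social network $(N,G)$ with $n^2$ observations and at most $n^3$ interventions.*

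PROOF. Algorithm 1 makes $n$ sweeps of $n$ queries, and each query costs one observation and at most $n$ interventions. Any graph consistent with these observations has the same pivots as $G$, and so equals $G$ by Lemma 1. □

This completes the proof of [2, Theorem 1].

### 3.1 Reducing the constants

The symmetry between the two opinions gives a further saving.

**Proposition 1.** *The budgets in Theorem 1 can be lowered to $\binom n2$ observations and $\lfloor n/2\rfloor\binom n2$ interventions.*

PROOF. The all-black queries can be skipped, since their answer is known. The black sets of the other $n(n-1)$ queries are the non-empty proper arcs of the circle. The complement of such an arc is another one, so these queries form $\binom n2$ pairs $\{\ell,\ell^c\}$, where $\ell^c$ is $\ell$ with the colours exchanged.

Definition 1 gives $(\ell^c)^+=(\ell^+)^c$, so one query answers both members of a pair. Each agent's current opinion differs from exactly one of $\ell$ and $\ell^c$, so the costs of imposing them sum to $n$. The campaigner queries the cheaper one, for at most $\lfloor n/2\rfloor$ interventions. □

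## 4 DISCUSSION

The proof of Lemma 1 uses the majority rule only to show that an agent responds with black once a fixed number of members of a fixed set are black. Suppose, more generally, that each agent $i$ has an unknown set $C_i\subseteq N$ and an unknown quota $1\le q_i\le |C_i|$, and that $\ell^+(i)=b$ exactly when at least $q_i$ members of $C_i$ are black. With $q_i-1$ in place of $r$, the same argument shows that the pivots of $i$ form the set $C_i$. The position of any pivot among the members of $C_i$ in its sweep then gives $q_i$. The same $n^2$ queries therefore learn both the sets and the quotas.

Rules that give more weight to an agent's own opinion may require a different strategy. If an agent changes its mind only when all its influencers disagree with it, then its only possible pivots are itself and its nearest influencer on each side of the circle.

Finally, we make no claim that the budgets are optimal. There are $2^{n(n-1)}$ networks and each observation has at most $2^n$ outcomes, so counting forces only $n-1$ observations in the worst case.
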